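\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Superfast multilevel solver for block-structured Toeplitz-plus-diagonal systems with arbitrary kernels and piecewise smooth coefficients}
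\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Toeplitz system can be solved in nearly linear time whatever its kernel. However, a variable diagonal, such as the one produced by collocation of nonlocal diffusion, destroys the displacement structure behind this fact. This paper treats sums of a bounded number of products diagonal $\times$ Toeplitz $\times$ diagonal, which include block-structured, Toeplitz-plus-diagonal and Toeplitz-like-plus-Cross matrices. The one-level Toeplitz factors are \emph{arbitrary}, and the system may be \emph{nonsymmetric and indefinite}. Assume that the condition number, measured against the size of the data, and the reciprocal of the tolerance are polynomially bounded in the order $N$. For piecewise analytic diagonals, with boundedly many jumps and algebraic singularities, we construct a deterministic multilevel method whose setup takes $\OO(N\log^2N)$ operations. One V-cycle of $\OO(N\log N)$ operations then solves the system to the tolerance. For piecewise $C^\infty$ diagonals the cost is $N^{1+o(1)}$. Conversely, for every $k$ we exhibit one fixed $C^k$ coefficient for which an almost linear solver would give an almost linear solver for all polynomially conditioned systems with three nonzeros per row and column. Operation counts refer to exact arithmetic.
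\end{abstract}

\section{Introduction}
Dense linear systems with Toeplitz structure come from nonlocal diffusion and peridynamics \cite{Du}, fractional diffusion \cite{PKNS} and signal restoration \cite{ChanNg}. In these applications the matrix is seldom exactly Toeplitz. For instance, piecewise quadratic collocation of a nonlocal model gives \cite{CCS,CQSW}
\begin{equation}\label{block}
\left[\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix}+\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix}\right]
\begin{pmatrix}v\\w\end{pmatrix}=\begin{pmatrix}f_1\\f_2\end{pmatrix},
\end{equation}
where the $T_{ij}$ are square or rectangular Toeplitz matrices and the diagonal matrices $D_i$ sample a function with endpoint singularities. We study the larger class
\begin{equation}\label{class}
\A u=f,\qquad \A=\sum_{\nu=1}^{K}D_\nu T_\nu E_\nu\in\mathbb C^{N\times N}.
\end{equation}
Here the \emph{kernels} $T_\nu$ are Toeplitz matrices, and the \emph{coefficients} $D_\nu,E_\nu$ are diagonal matrices of norm at most one. The fast Fourier transform (FFT) multiplies a vector by $\A$ in $\OO(KN\log N)$ operations. The question is whether solving is about as cheap.

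Iterative methods have been analyzed for particular kernels. Two-grid convergence is known for a peridynamic Toeplitz system \cite{CD} and for a Toeplitz-plus-tridiagonal system \cite{CES}. Chen, Cao and Serra-Capizzano \cite{CCS} asked how to design a fast algebraic multigrid method for block-structured dense systems such as \eqref{block}, including nonsymmetric indefinite ones. They found that the Galerkin matrices are Toeplitz-like plus a Cross, that is, one row and one column, so that a V-cycle costs $\OO(N\log N)$. They proved two-grid convergence for one symmetric positive definite system and tested the nonsymmetric ones numerically. Preconditioners have been developed for positive definite Toeplitz-plus-diagonal matrices \cite{NP}, for fractional diffusion \cite{PKNS} and for volume-constrained finite element systems \cite{LNZZ}. The recent nonsymmetric V-cycle bounds in \cite{NR} assume that each coarse-grid correction is orthogonal in a suitable inner product.

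Direct methods need no definiteness. A Toeplitz system can be solved in $\OO(N\log^2N)$ operations \cite{BA,BGY}, and this extends to matrices of small displacement rank \cite{BJS,KN}. Approximate superfast solvers use the fact that the Fourier transform of such a matrix has off-diagonal blocks of low numerical rank \cite{MRT,CGSXZ,XXG,BKW}; see \cite{WEB} for the nonuniform Fourier transform. For kernels that are smooth away from the diagonal, the matrix itself can be compressed \cite{MMR}. However, one linear coefficient makes the displacement rank almost full, and a sharp horizon makes the off-diagonal rank large (Example~\ref{ex}). As far as we know, no nearly linear bound has been published even for an arbitrary polynomially conditioned sum of a Toeplitz matrix and a linear diagonal.

In this work, all assumptions on the kernels are removed. Let $\A$ be invertible, let $\tau$ bound the moduli of the entries of all $T_\nu$, and suppose that we are given
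\begin{equation}\label{kappa}
\kappa\ge\max\{1,\tau\|\A^{-1}\|\},\qquad 0<\eps<1 .
\end{equation}
Thus $\kappa$ is a condition number measured against the size of the data. We construct a linear operator $\B$ with $\|I-\B\A\|\le\eps$, so that $\B f$ solves \eqref{class} with relative error at most $\eps$. Let $K$ and the number of pieces of the coefficients be bounded, and let $\kappa/\eps\le N^c$ for a fixed $c$. With the smoothness classes of Definition~\ref{def}, we prove the following.
\begin{enumerate}
\item For piecewise analytic coefficients, $\B$ is built in $\OO(N\log^2N)$ operations and applied in $\OO(N\log N)$ operations. These are the classical bounds for pure Toeplitz matrices. Fast matrix multiplication lowers the first to $\OO(N\log^{1.38}N)$.
\item For piecewise smooth coefficients, both costs are $N^{1+o(1)}$.
\item For every $k$ there is one $C^k$ coefficient such that the polynomially conditioned systems \eqref{block} with that coefficient are at least as hard, up to logarithmic factors, as polynomially conditioned systems with three nonzeros per row and column.
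\end{enumerate}
Hence no finite order of smoothness can replace $C^\infty$ in the second statement, unless all such sparse systems can be solved in almost linear time.

The idea is to coarsen the coefficients instead of the matrix, and to do so in the frequency variable, where the kernels are diagonal. The key estimate, Lemma~\ref{rank}, shows that a piecewise smooth coefficient couples a band of frequencies to all distant frequencies with low rank. It unifies and extends two known facts: smooth coefficients are nearly banded in a spectral basis \cite{OT}, and the boundary of a Toeplitz matrix produces compressible Cauchy blocks \cite{BKW}. The algorithm draws on several established techniques. These are the telescoping form of \cite{BCR}, the adaptive nested bases of \cite{HB}, the sparse embedding of \cite{CDGLP} and nested dissection \cite{George}, with slowly growing ranks summed over the levels as in \cite{Xia}. The converse is a reduction in the spirit of \cite{KZ}.

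The paper is organized as follows. Section~2 defines the coefficient classes and relates \eqref{class} to nonlocal models. Section~3 presents the multilevel method and counts its operations. Section~4 proves convergence and the complexity bounds. Section~5 treats finite smoothness, and Section~6 lists the remaining limitations.

\section{Block-structured dense systems and their applications}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Indices start at zero. An operation is an exact complex arithmetic operation, conjugation, square root or comparison, and roots of unity are available. We fix $\omega\in(2,3]$ such that matrices of order $b$ can be multiplied in $\OO(b^\omega)$ operations. Classical multiplication has $\omega=3$, and $\omega=2.38$ is possible \cite{CW}.

\begin{definition}\label{def}
Let $S\ge2$ and $k\ge1$ be integers, and let $Q\ge k$. The class $\C(S,k,Q)$ consists of the matrices $\diag(a(0),\dots,a(N-1))$, where $a:[0,N-1]\to\mathbb C$ has $|a|\le1$ and satisfies the following condition. There is a set $\Sigma\subset[0,N-1]$ of at most $S$ points, containing both endpoints, such that $a$ is $C^k$ off $\Sigma$ and
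\begin{equation}\label{der}
|a^{(i)}(y)|\le\left(\frac{Q}{\dist(y,\Sigma)}\right)^{i},\qquad y\notin\Sigma,\quad 1\le i\le k .
\end{equation}
A family of coefficients is \emph{piecewise smooth} if it lies in $\C(S,k,Q_k)$ for every $k$, with $S$ and $Q_k$ independent of $N$. It is \emph{piecewise analytic} if one can take $Q_k=Q_0k$ with a constant $Q_0$.
\end{definition}

Condition \eqref{der} is invariant under dilation, so it can be checked on $[0,1]$. By Cauchy's estimates, $a$ is piecewise analytic if it has uniformly bounded holomorphic extensions to the discs with center $y$ and radius a fixed multiple of $\dist(y,\Sigma)$. This allows jumps and singularities such as $x^\alpha$ and $x^\alpha\log x$ with $\alpha>0$. The points of $\Sigma$ may move with $N$ and may be arbitrarily close together.

\begin{lemma}\label{closure}
Consider a matrix with $q\times q$ blocks of any sizes. Let each block be a sum of at most $K$ products $DTE$, with $T$ rectangular Toeplitz and $D,E\in\C(S,k,Q)$. Then the matrix has the form \eqref{class} with at most $q^2K$ terms and coefficients in $\C(S+2,k,Q)$. Adding an arbitrary Cross adds two terms.
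\end{lemma}
\begin{proof}
Continue the diagonals of each $T$ through the whole matrix and fill the other diagonals with zeros. Extend $D$ and $E$ by zero, which adds at most two points to $\Sigma$. Any prescribed $i$th row is the $i$th row of some Toeplitz matrix $T$, so it is represented by $e_ie_i^TT$, and $e_ie_i^T\in\C(3,k,k)$. A column is treated in the same way.
\end{proof}

\subsection{Application to the weakly singular nonlocal model}
Consider
\[
\int_0^1\frac{u(x)-u(y)}{|x-y|^\gamma}\,dy=f(x),\qquad 0<\gamma<1 .
\]
Piecewise quadratic collocation gives a system \eqref{block}. Up to a scalar factor, $D_1$ and $D_2$ sample the function
\[
a(x)=\tfrac12\left(x^{1-\gamma}+(1-x)^{1-\gamma}\right)
\]
at the interior vertices and at the midpoints of the mesh \cite[Section~2.1]{CCS}. We have $|a^{(i)}(x)|\le i!\,\min\{x,1-x\}^{-i}$. So the system has the form \eqref{class} with $K=5$ and piecewise analytic coefficients, uniformly in $\gamma$.

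\subsection{Application to the peridynamic model}
Let the mesh size be $h$ and the horizon $\delta=rh$. Both the standard and the shifted-symmetric quadratic collocation of the volume-constrained problem give $2\times2$ matrices of Toeplitz blocks \cite{CCS,CSY}. Their Galerkin coarsenings in \cite{CCS} have one more Cross. By Lemma~\ref{closure}, all of these have the form \eqref{class}, with $K$ and $S$ independent of $h$ and $\delta$. This remains true after multiplying by a piecewise smooth modulus or adding a piecewise smooth mass term of either sign. The next example shows why such coefficients matter.

\begin{example}\label{ex}
Let $T$ have entries $t_0=2r$ and $t_j=-1$ for $1\le|j|\le r$, and zero otherwise, where $r\le N/2$. Let $D=\diag(1+j/N)$. The matrix $\A=T-\sigma D$ describes a time-harmonic bar with variable density.

Let $Z$ be the cyclic shift. Then $ZT-TZ$ has rank at most two, while all singular values of $ZD-DZ$ are at least $1/N$. So the displacement $Z\A-\A Z$ has at least $N-2$ singular values of size at least $|\sigma|/N$. Moreover, when $\A$ is split in halves, the off-diagonal block contains an $r\times r$ triangle of entries $-1$, whose singular values are at least $1/2$. Take $\delta=\sqrt h$, as in the experiments of \cite{CCS}, and $\sigma$ of order $r$. At high polynomial accuracy the two ranks are then about $N$ and $\sqrt N$.

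On the other hand, $\|\A^{-1}\|\le N^{c}$ unless $\sigma$ is within $N^{-c}$ of an eigenvalue of $D^{-1/2}TD^{-1/2}$. Thus $\kappa$ is polynomially bounded for all $\sigma\in[0,4r]$ outside a set of measure at most $2N^{1-c}$, whether or not $\A$ is definite.
\end{example}

\section{Fast multilevel method for block-structured dense systems}\label{sec3}
We scale the system so that $\tau=1$. The method reads only the entries of $D_\nu,T_\nu,E_\nu$ and the numbers $\kappa,\eps$. It does not need $\Sigma$, $k$ or $Q$.

\subsection{Fast Fourier transform of the system}
Let $n\le4N$ be the least power of two with $n\ge\max\{2N,4\}$. Each $T_\nu$ is the leading block of a circulant $C_\nu$ of order $n$ with $\|C_\nu\|\le n$. Pad $D_\nu$ and $E_\nu$ with zeros to order $n$. Put $C_0=I$ and $D_0=E_0=0_N\oplus I_{n-N}$. Then
\[
\A\oplus I_{n-N}=\sum_{\nu=0}^KD_\nu C_\nu E_\nu .
\]
Let $\Phi=n^{-1/2}(e^{-2\pi\ii pj/n})_{p,j}$ be the unitary Fourier matrix, and write $\widehat D=\Phi D\Phi^*$. We obtain
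\begin{equation}\label{freq}
\widehat\A:=\Phi(\A\oplus I)\Phi^*=\sum_{\nu=0}^K\widehat D_\nu\Lambda_\nu\widehat E_\nu ,\qquad \Lambda_\nu=\Phi C_\nu\Phi^*.
\end{equation}
Each $\Lambda_\nu$ is diagonal. For $D=\diag(d_j)$, the matrix $\widehat D$ is the circulant
\begin{equation}\label{dhat}
\widehat D_{pp'}=\frac1n\sum_{j=0}^{n-1}d_je^{-2\pi\ii(p-p')j/n}.
\end{equation}
All of these are found by $\OO(K)$ FFTs.

\subsection{Galerkin coarsening of the coefficients}
The prolongations come from a strong rank-revealing QR factorization.

\begin{lemma}[\cite{GE}]\label{rrqr}
Given a square matrix $W$ of order $2b$, one can compute in $\OO(b^3)$ operations a $2b\times b$ matrix $P$ with orthonormal columns such that
\[
\|(I-PP^*)W\|\le2b^{3/2}\sigma_{b+1}(W),
\]
where $\sigma_{b+1}$ denotes the $(b+1)$st largest singular value.
\end{lemma}
This is the bound $(1+f^2b^2)^{1/2}\sigma_{b+1}(W)$ of \cite{GE} with pivoting parameter $f=\sqrt{2b}$. The proof there applies equally to complex matrices. If $W$ has rank less than $b$, we complete an orthonormal basis of its range arbitrarily.

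Fix a power of two $b\le n/4$ and write $n=2^{J+2}b$.

\begin{alg}[Galerkin coarsening of one coefficient $D$]\label{alg1}
Put $G_0=\widehat D$. For $\ell=0,\dots,J-1$:
\begin{enumerate}
\item Split: Partition $G_\ell$, which has order $n/2^\ell$, into $n_\ell\times n_\ell$ blocks of order $2b$, where $n_\ell=2^{J+1-\ell}$. Write $G_\ell=G_\ell^{\rm near}+G_\ell^{\rm far}$. The first term keeps the blocks whose row and column indices differ by $0$ or $\pm1$ modulo $n_\ell$.
\item Prolongation: Let $F_s$ be the blocks in the first block row of $G_\ell^{\rm far}$. Apply Lemma~\ref{rrqr} to
\[
W_\ell=\sum_s\left(F_sF_s^*+F_s^*F_s\right)
\]
to get $P_\ell$, and put $\PP_\ell=I_{n_\ell}\otimes P_\ell$.
\item Galerkin product: $G_{\ell+1}=\PP_\ell^*\,G_\ell^{\rm far}\,\PP_\ell$.
\item Error indicator: $e_\ell=\big(n_\ell\tr[(I-P_\ell P_\ell^*)W_\ell]\big)^{1/2}$.
\end{enumerate}
\end{alg}

By induction, $G_\ell$ is block circulant with blocks of order $b$, and hence also with blocks of order $2b$. Only its first block row is computed and stored. The algorithm defines an approximation $\widetilde D=\widetilde G_0$ of $\widehat D$ by
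\begin{equation}\label{tele}
\widetilde G_J=G_J,\qquad \widetilde G_\ell=G_\ell^{\rm near}+\PP_\ell\widetilde G_{\ell+1}\PP_\ell^* .
\end{equation}

We run Algorithm~\ref{alg1} on all $2K+2$ coefficients with $b=1,2,4,\dots$. We stop at the first $b$ for which every coefficient passes the test
\begin{equation}\label{test}
\sum_{\ell=0}^{J-1}e_\ell\le\theta:=\frac{\eps}{6(K+1)n\kappa}.
\end{equation}
This happens at the latest for $b=n/4$, when the sum is empty. Define
\[
\widetilde\A=\sum_{\nu=0}^K\widetilde D_\nu\Lambda_\nu\widetilde E_\nu .
\]
The kernels have not been approximated. Lemma~\ref{acc} below shows that $\widetilde\A$ is invertible.

\subsection{The V-cycle}
By \eqref{tele}, the product $y_0=\widetilde Dx_0$ is computed by the relations
\begin{equation}\label{lift1}
x_{\ell+1}=\PP_\ell^*x_\ell,\qquad y_\ell=G_\ell^{\rm near}x_\ell+\PP_\ell y_{\ell+1}\quad(0\le\ell<J),\qquad y_J=G_Jx_J .
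\end{equation}
Introduce such unknowns for every coefficient, marked by a superscript, and link them by
\begin{equation}\label{lift2}
x_0^{E_\nu}=\widehat u,\qquad x_0^{D_\nu}=\Lambda_\nu y_0^{E_\nu}\quad(0\le\nu\le K),\qquad \sum_{\nu=0}^Ky_0^{D_\nu}=\widehat f .
\end{equation}
Equations \eqref{lift1}--\eqref{lift2} form a square system $\LL z=g$. All equations but the last determine the auxiliary unknowns from $\widehat u$ by forward substitution. The last one then reads $\widetilde\A\widehat u=\widehat f$. So $\LL$ is invertible, and $\HH=\LL^*\LL$ is Hermitian positive definite.

Cut each vector of level $\ell$ into consecutive pieces of length $b$, counting $\widehat u$ as a vector of level $0$. The \emph{node} $(\ell,i)$ consists of the $i$th pieces of all vectors of level $\ell$. It has at most $w=(4K+5)b$ unknowns. Attach to it the open arc
\[
\big((i-3)2^\ell b,\ (i+4)2^\ell b\big)\subset\mathbb R/n\mathbb Z ,
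\]
which is the whole circle when $\ell=J$. Call two nodes \emph{adjacent} if their levels differ by at most one and their arcs meet.

Each row of $\LL$ involves one of three sets of nodes, or a subset of it:
\begin{itemize}
\item a single node of level $0$;
\item the nodes $(\ell+1,i)$, $(\ell,2i)$ and $(\ell,2i+1)$;
\item the nodes $(\ell,i')$ with $i'$ within cyclic distance $3$ of $i$, together with $(\ell+1,\lfloor i/2\rfloor)$ if $\ell<J$.
\end{itemize}
In each case the arcs have a common point. Therefore $\HH$ couples only adjacent nodes.

For $0\le t\le J+1$, the \emph{cells} of stage $t$ are the closed arcs $[j2^tb,(j+1)2^tb]$. The only cell of stage $J+2$ is the circle. For a cell $\Gamma$, let $\U(\Gamma)$ be the set of nodes whose arcs lie in $\Gamma$. Let $\partial\Gamma$ be the set of other nodes adjacent to a node of $\U(\Gamma)$. Let $\F(\Gamma)$ be the set of nodes of $\U(\Gamma)$ that do not belong to $\U(\Gamma')$ for either half $\Gamma'$ of $\Gamma$. At stage $0$ these sets are empty.

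Put $\HH_0=\HH$. At stage $t$, the fine unknowns $F$ are those in the sets $\F(\Gamma)$ of that stage. The other unknowns of $\HH_t$ are the coarse unknowns $C$. Define
\begin{equation}\label{ideal}
\HH_t=\begin{pmatrix}H_{FF}&H_{FC}\\H_{CF}&H_{CC}\end{pmatrix},\qquad
I_{t+1}^t=\begin{pmatrix}-H_{FF}^{-1}H_{FC}\\I\end{pmatrix},\qquad
\HH_{t+1}=(I_{t+1}^t)^*\HH_tI_{t+1}^t .
\end{equation}
The Galerkin matrix $\HH_{t+1}$ is a Schur complement of $\HH_t$, so it is positive definite. No coarse unknown remains at stage $J+2$.

\begin{alg}[V-cycle for $\HH_tz=r$]\label{alg2}\mbox{}
\begin{enumerate}
\item Relaxation: $z=(H_{FF}^{-1}r_F,\,0)$. If $t=J+2$, return $z$.
\item Coarse solution: solve $\HH_{t+1}z'=(I_{t+1}^t)^*r$ by the same algorithm.
\item Correction: return $z+I_{t+1}^tz'$.
\end{enumerate}
\end{alg}

This cycle is exact, by the block inverse formula
\[
\HH_t^{-1}=(H_{FF}^{-1}\oplus0)+I_{t+1}^t\HH_{t+1}^{-1}(I_{t+1}^t)^* .
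\]
To compute $\B f$, put $\widehat f=\Phi(f,0)$, solve $\HH z=\LL^*g$ by Algorithm~\ref{alg2}, and return the first $N$ entries of $\Phi^*\widehat u$. Thus $\B$ is the leading $N\times N$ block of $\Phi^*\widetilde\A^{-1}\Phi$.

\subsection{Operation count and storage}
\begin{lemma}\label{front}
Let $\Gamma$ be a cell of stage $t$. The set $\F(\Gamma)\cup\partial\Gamma$ has at most $21(t+1)$ nodes. In $\HH_t$, the nodes of $\F(\Gamma)$ are coupled only to nodes of this set. The matrix $H_{FF}$ is block diagonal, with one block for each cell.
\end{lemma}
\begin{proof}
Comparing lengths shows that the nodes of $\U(\Gamma)$ have level less than $t$. So those of $\partial\Gamma$ have level at most $t$. The arc of a node in $\partial\Gamma$ meets the interior of $\Gamma$ and is not contained in $\Gamma$, so it contains an endpoint of $\Gamma$. The arc of a node in $\F(\Gamma)$ contains a common endpoint of the two halves of $\Gamma$. At most three points are involved, and a point lies in at most seven arcs of each level. This proves the count.

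For different cells of one stage, the sets $\U$ are disjoint and mutually nonadjacent. The nodes eliminated before stage $t$ are those of the sets $\U(\Gamma')$ with $\Gamma'$ of stage $t-1$. Their principal submatrix in $\HH$ is therefore block diagonal, and their elimination changes only the entries in $\partial\Gamma'\times\partial\Gamma'$.

A node of $\F(\Gamma)$ can lie in $\partial\Gamma'$ only if $\Gamma'$ is a half of $\Gamma$. In that case $\partial\Gamma'\subset\U(\Gamma)\cup\partial\Gamma$. Its neighbors in $\HH$ also lie in $\U(\Gamma)\cup\partial\Gamma$. Since the surviving nodes of $\U(\Gamma)$ are those of $\F(\Gamma)$, the second assertion follows. The third holds because $\partial\Gamma$ is disjoint from the sets $\U$ of the other cells of stage $t$.
\end{proof}

\begin{lemma}\label{cost}
Let $b$ be the block size selected by \eqref{test}. The setup takes
\begin{equation}\label{setup}
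\OO\big(KN\log N+K^\omega Nb^{\omega-1}+Kb^3\log N\big)
\end{equation}
operations, and the last term can be omitted if $\omega=3$. The storage is $\OO(K^2Nb)$. One application of $\B$ takes
\begin{equation}\label{apply}
\OO\big(N\log N+K^2Nb\big)
\end{equation}
operations.
\end{lemma}
\begin{proof}
Level $\ell$ of Algorithm~\ref{alg1} uses $\OO(n_\ell)$ products of order at most $2b$ and one call of Lemma~\ref{rrqr}. Hence one coefficient costs $\OO(nb^{\omega-1}+Jb^3)$, where $J\le\min\{\log_2n,n/b\}$. The earlier trials with smaller $b$ change the stated bounds by a constant factor.

The rows of $\LL$ fall into $\OO(n/b)$ groups, each with at most $w$ rows and involving $\OO(1)$ nodes. So $\HH$ is formed in $\OO(w^\omega n/b)$ operations. By recursive block elimination, a positive definite matrix of order $s$ is inverted in $\OO(s^\omega)$ operations. Stage $t$ has $n/(2^tb)$ cells. By Lemma~\ref{front}, all of \eqref{ideal} therefore costs
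\[
\sum_{t=0}^{J+2}\frac{n}{2^tb}\,\OO\big(((t+1)w)^\omega\big)=\OO(w^\omega n/b)=\OO(K^\omega nb^{\omega-1}).
\]
The same sum with exponent $2$ bounds the storage and the work of Algorithm~\ref{alg2}, with the identity blocks applied in place. It also bounds the cost of multiplying by $\LL^*$. The FFTs give the remaining terms.
\end{proof}

\section{Convergence and complexity for the system \eqref{class}}
We first show that the test \eqref{test} guarantees the accuracy, whatever the coefficients. Smoothness is needed only to bound the block size at which the test is passed.

\begin{lemma}\label{cert}
For every coefficient, $\|\widehat D-\widetilde D\|\le\sum_{\ell<J}e_\ell$.
\end{lemma}
\begin{proof}
Put $F=G_\ell^{\rm far}$ and $\Pi=\PP_\ell\PP_\ell^*$, which is an orthogonal projection. By \eqref{tele},
\[
G_\ell-\widetilde G_\ell=(F-\Pi F\Pi)+\PP_\ell(G_{\ell+1}-\widetilde G_{\ell+1})\PP_\ell^* .
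\]
The two terms of $F-\Pi F\Pi=(I-\Pi)F+\Pi F(I-\Pi)$ are orthogonal in the Frobenius inner product. Each block $F_s$ occurs $n_\ell$ times in $F$, so
\[
\|F-\Pi F\Pi\|_F^2\le\|(I-\Pi)F\|_F^2+\|F(I-\Pi)\|_F^2=e_\ell^2 .
\]
Since $\PP_\ell$ is an isometry, induction on $\ell$ completes the proof.
\end{proof}

\begin{lemma}\label{acc}
If \eqref{test} holds for all coefficients, then $\|\widetilde\A^{-1}\|\le2\kappa$ and $\|I-\B\A\|\le\eps$.
\end{lemma}
\begin{proof}
We have $\|\Lambda_\nu\|\le n$, $\|\widehat D_\nu\|\le1$, $\|\widehat E_\nu\|\le1$ and $\theta\le1$. So Lemma~\ref{cert} gives
\[
\|\widetilde\A-\widehat\A\|\le3(K+1)n\theta=\frac{\eps}{2\kappa}.
\]
Since $\|\widehat\A^{-1}\|\le\kappa$, a Neumann series yields $\|\widetilde\A^{-1}\|\le2\kappa$. Hence $\|I-\widetilde\A^{-1}\widehat\A\|\le\eps$. Finally, $I-\B\A$ is the leading block of $\Phi^*(I-\widetilde\A^{-1}\widehat\A)\Phi$.
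\end{proof}

The next lemma is the key estimate. Its rank bound does not depend on the width of the frequency band.

\begin{lemma}\label{rank}
Let $D\in\C(S,k,Q)$ be padded with zeros to order $n$, and let $0<\eta<1$. Let $\mathcal I$ be a set of $L$ consecutive frequencies. Let $\mathcal I'$ be any set of frequencies at cyclic distance at least $L$ from $\mathcal I$. Then each of the submatrices $\widehat D[\mathcal I,\mathcal I']$ and $\widehat D[\mathcal I',\mathcal I]$ is within Frobenius distance $\eta$ of a matrix of rank at most
\begin{equation}\label{rho}
\rho=38\,SQ\,(2n/\eta)^{1/k}.
\end{equation}
\end{lemma}
\begin{proof}
Extend $a$ by zero to $\mathbb R/n\mathbb Z$. Since $\Sigma$ contains $0$ and $N-1$, condition \eqref{der} holds on the circle. Put
\[
\xi=\frac{2n}{\eta},\qquad q=Q\xi^{1/k},\qquad r=\frac{qn}{2L}.
\]
Note that $q\ge k\xi^{1/k}\ge\max\{1,\log\xi\}$.

We use a cutoff adapted to $k$, as in \cite[Sections~1.3--1.4]{Hor}. Let $\chi$ be the indicator function of $\{\dist(\cdot,\Sigma)\le2r\}$ convolved $k$ times with the uniform probability density on $[-r/k,r/k]$. Then $0\le\chi\le1$. Also $\chi=1$ within distance $r$ of $\Sigma$, and $\chi=0$ beyond distance $3r$. The derivative of the density is a measure of total variation $k/r$. Hence $|\chi^{(i)}|\le(k/r)^i$ almost everywhere for $i\le k$. We split $a=(1-\chi)a+\chi a$ in \eqref{dhat}.

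\emph{The part away from $\Sigma$ is negligible.} The function $(1-\chi)a$ is in $W^{k,\infty}$ on the circle and vanishes within distance $r$ of $\Sigma$. By Leibniz' rule its $k$th derivative is bounded by
\[
\left(\frac kr+\frac Qr\right)^k\le\left(\frac{2Q}{r}\right)^k .
\]
Its $k$th differences at the integers obey the same bound. For $p\in\mathcal I$ and $p'\in\mathcal I'$ we have $|1-e^{2\pi\ii(p-p')/n}|\ge4L/n$. Summing by parts $k$ times, we find that this part contributes to $\widehat D_{pp'}$ at most
\[
\left(\frac{2Q}{r}\cdot\frac{n}{4L}\right)^k=\left(\frac Qq\right)^k=\frac1\xi .
\]

\emph{The part near $\Sigma$ has low rank.} For each residue $j$ with $\chi(j)\ne0$, choose a point $\sigma\in\Sigma$ and a representative $j$ with $|j-\sigma|\le3r$. Let $p_0$ be the midpoint of $\mathcal I$. For $p\in\mathcal I$,
\[
e^{-2\pi\ii pj/n}=e^{-2\pi\ii p_0j/n}\;e^{-2\pi\ii(p-p_0)\sigma/n}\;e^{-2\pi\ii(p-p_0)(j-\sigma)/n}.
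\]
The last exponent is purely imaginary, with modulus at most $3\pi Lr/n\le5q$. Replace the last factor by its Taylor polynomial with $\mu=\lceil37q\rceil$ terms. The error is at most
\[
\frac{(5q)^\mu}{\mu!}\le\left(\frac{5eq}{\mu}\right)^\mu\le e^{-\mu}\le\frac1\xi .
\]
Since $|\chi a|\le1$, each entry changes by at most $1/\xi$. After the replacement, every column is a combination of the vectors
\[
\big((p-p_0)^ie^{-2\pi\ii(p-p_0)\sigma/n}\big)_{p\in\mathcal I},\qquad \sigma\in\Sigma,\quad0\le i<\mu .
\]
There are at most $S\mu\le38Sq=\rho$ of them.

The total error is at most $2/\xi$ in each of at most $n^2$ entries. Its Frobenius norm is therefore at most $2n/\xi=\eta$. The statement for $\widehat D[\mathcal I',\mathcal I]$ follows by applying this to $D^*$.
\end{proof}

The lemma also holds for $D_0=E_0$. Indeed, $\widehat D_0$ is the identity minus the transform of the padded matrix $I_N\in\C(2,k,k)$.

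\begin{lemma}\label{size}
Let $D$ be as in Lemma~\ref{rank}, or let $D=D_0$. If $2\rho\le b\le n/4$, then Algorithm~\ref{alg1} gives $\sum_{\ell<J}e_\ell\le n^2\eta$.
\end{lemma}
\begin{proof}
Define isometries $V_\ell:\mathbb C^{2b}\to\mathbb C^{2^{\ell+1}b}$ by $V_0=I$ and $V_{\ell+1}=(V_\ell P_\ell)\oplus(V_\ell P_\ell)$. At level $\ell$, divide the frequencies into consecutive bands $\mathcal I_i$ of length $L=2^{\ell+1}b$. We claim that the $(i,i')$ block of $G_\ell$ equals
\[
V_\ell^*\,\widehat D[\mathcal I_i,\mathcal I_{i'}]\,V_\ell
\]
whenever $i$ and $i'$ have cyclic distance at least two. This is clear for $\ell=0$. If two bands of level $\ell+1$ are neither equal nor neighbors, the same is true of a half of one and a half of the other. The blocks of these halves were therefore kept in $G_\ell^{\rm far}$, and the Galerkin product gives the claim for $\ell+1$.

Let $\mathcal I'$ be the union of the bands at cyclic distance at least two from $\mathcal I_0$. The first block row and the first block column of $G_\ell^{\rm far}$ contain the same blocks. By the claim,
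\[
W_\ell=YY^*,\qquad Y=V_\ell^*\begin{pmatrix}\widehat D[\mathcal I_0,\mathcal I']&\ \widehat D[\mathcal I',\mathcal I_0]^*\end{pmatrix}(I\otimes V_\ell).
\]
By Lemma~\ref{rank}, $Y$ is within Frobenius distance $\sqrt2\,\eta$ of a matrix of rank at most $2\rho\le b$. Thus $\sigma_{b+1}(W_\ell)\le2\eta^2$. The matrix $(I-P_\ell P_\ell^*)W_\ell$ has rank at most $b$, so Lemma~\ref{rrqr} gives
\[
e_\ell^2\le\frac{n}{2b}\cdot b\cdot2b^{3/2}\cdot2\eta^2\le\frac14n^{5/2}\eta^2 .
\]
Summing over $J\le\log_2n\le2n^{3/4}$ levels completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $\A$ in \eqref{class} be invertible, with arbitrary Toeplitz matrices $T_\nu$ and with coefficients in $\C(S,k,Q)$. Let $\kappa$ and $\eps$ satisfy \eqref{kappa}. The deterministic method of Section~\ref{sec3} gives
\[
\|I-\B\A\|\le\eps .
\]
Its setup costs \eqref{setup} and each application of $\B$ costs \eqref{apply}, where, with an absolute implied constant,
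\begin{equation}\label{bbound}
b=\OO\Big(SQ\,(KN^4\kappa/\eps)^{1/k}\Big).
\end{equation}
In particular, let $K$ be bounded and let $\kappa/\eps\le N^c$ for a fixed $c$.
\begin{enumerate}
\item For piecewise analytic coefficients, the setup takes $\OO(N\log^{\omega-1}N)$ operations, which is $\OO(N\log^2N)$ with classical multiplication. The storage and the cost of each solve are $\OO(N\log N)$.
\item For piecewise smooth coefficients, the setup and each solve take $N^{1+o(1)}$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{acc} gives the accuracy and Lemma~\ref{cost} gives the costs. Take $\eta=\theta/n^2$ in \eqref{rho}, so that $2n/\eta=12(K+1)n^4\kappa/\eps$. By Lemma~\ref{size}, the doubling stops at the latest when $b\ge2\rho$ or $b=n/4$. Thus $b<4\rho$, which is \eqref{bbound}.

The algorithm does not depend on $k$, so we may use any admissible $k$ in \eqref{bbound}. For piecewise analytic coefficients, take $k=\lceil\log(KN^4\kappa/\eps)\rceil$ and $Q=Q_0k$. This gives
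\begin{equation}\label{blog}
b=\OO\big(SQ_0\log(2KN\kappa/\eps)\big),
\end{equation}
and the first assertion follows. For piecewise smooth coefficients, $b=\OO(Q_kN^{(c+4)/k})$ for every $k$. Hence $b=N^{o(1)}$, which gives the second.
\end{proof}

By \eqref{blog}, the cost for piecewise analytic coefficients depends only on the logarithm of $\kappa/\eps$, whether or not that ratio is polynomial. In implicit time stepping with a fixed matrix, the setup is done once. Under the hypotheses of the first assertion, every time step then needs one solve of cost $\OO(N\log N)$.

The theorem also covers kernels that vary in space. No relation between different bond lengths $s$ is assumed below.

\begin{corollary}
Let $\A_{ij}=t_{i-j}(i/N,j/N)$. Assume that the functions $t_s$ can be evaluated in $\OO(1)$ operations, and that they are holomorphic and bounded by $\tau$ on a fixed complex neighborhood of $[0,1]^2$. Let $\A$ be invertible, and let \eqref{kappa} hold with $\kappa/\eps\le N^c$. Then an operator $\B$ with $\|I-\B\A\|\le\eps$ can be built and applied in $N\log^{\OO(1)}N$ operations.
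\end{corollary}
\begin{proof}
Interpolate each $t_s$ on a $p\times p$ Chebyshev grid and expand the interpolant in products of Chebyshev polynomials. The expansion coefficients are at most $4\tau$. The error decays geometrically in $p$, uniformly in $s$. With $p=\OO(\log N)$ we obtain a matrix $\A'$ of the form \eqref{class}, with $K=p^2$ and $\|\A-\A'\|\le\eps\tau/(8\kappa)$. In particular $\|\A'^{-1}\|\le2\kappa/\tau$.

By Markov's inequality, the diagonal factors of $\A'$ lie in $\C(2,k,\max\{k,2p^2\})$ for every $k$. Apply Theorem~\ref{main} to $\A'$ with $k=\lceil\log N\rceil$, tolerance $\eps/2$ and condition bound $8\kappa$. Then $b=\OO(\log^2N)$ and $\|\B\|\le3\kappa/\tau$. So $\|I-\B\A\|\le\eps/2+3\eps/8$.
\end{proof}

\begin{remark}\label{cond}
The enlarged system hides no exponential growth. Since $\|G_\ell\|_F\le\sqrt n$ and the $\PP_\ell$ are isometries, forward substitution in \eqref{lift1}--\eqref{lift2} amplifies vectors by at most $(Kn)^{\OO(1)}$. The remaining Schur complement is $\widetilde\A$. By Lemma~\ref{acc}, $\LL$ has condition number at most $(Kn)^{\OO(1)}\kappa$. Every $\HH_t$ has condition number at most the square of this.
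\end{remark}

\section{Hardness for coefficients of finite smoothness}
For $C^k$ coefficients, \eqref{bbound} is useful when $k$ is large compared with $\log\kappa/\log N$. We now show that, for fixed $k$ and a sufficiently large polynomial $\kappa$, the class contains unstructured problems.

Call a real matrix \emph{$3$-sparse} if its entries lie in $[-1,1]$ and each row and column has at most three nonzeros. Any sparse system can be brought to this form by scaling and by adding unknowns for copies and partial sums. To our knowledge, no almost linear solver is known for polynomially conditioned systems of this kind; see \cite{KZ,PV}.

\begin{lemma}\label{univ}
For every $m=2^L$ with $L\ge2$ there are an integer $V=\OO(L^2)$, nondecreasing in $L$, and numbers $\gamma_L(s)\in[-1,1]$, $-m<s<2mV^2$, with the following property. Let $X$ be an invertible $3$-sparse matrix of order $m$ whose entries are multiples of $2^{-L^2}$. Then there are sets $R,R'\subset\mathbb Z$ with $R-R'\subset(-m,2mV^2)$ such that
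\[
B=\big(\gamma_L(p-p')\big)_{p\in R,\;p'\in R'}
\]
is square and invertible, $X^{-1}$ is a block of $B^{-1}$ in known position, and
\[
\|B^{-1}\|\le L^{\OO(1)}(1+\|X^{-1}\|).
\]
The numbers $\gamma_L(s)$ and the sets $R,R'$ can be computed in $mL^{\OO(1)}$ operations.
\end{lemma}
\begin{proof}
The bipartite graph of $X$ has degree at most three. Two rounds of splitting along Euler trails divide it into four matchings. Completing these to permutations and expanding the entries in binary, we get
\[
X=\sum_{i=1}^4\sum_{j=0}^{L^2}2^{-j}\,(\Pi_{ij}^+-\Pi_{ij}^-)\,U_i ,
\]
where the $U_i$ are permutation matrices and the $\Pi_{ij}^\pm$ are coordinate projections.

By the Bene\v s network \cite{Wak}, each $U_i$ is a product of $2L-1$ permutations, which can be found in $\OO(mL)$ operations. Each factor exchanges some pairs of indices that differ in one binary digit $j$, and $j$ depends only on the position of the factor. With $Z$ the cyclic shift, such a factor has the form $\Pi+\Pi'Z^{2^j}+\Pi''Z^{-2^j}$ for three coordinate projections.

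Introduce a vector for the output of every projection. Then $Xy_0$ is computed by a program
\[
y_\alpha=\Pi_\alpha\sum_{\beta<\alpha}C_{\alpha\beta}y_\beta\quad(1\le\alpha<V),\qquad Xy_0=\sum_{\beta=1}^{V-1}C_{0\beta}y_\beta ,
\]
where $V=1+12(2L-1)+8(L^2+1)$. Each $C_{\alpha\beta}$ is a power of $Z$ times a scalar in $[-1,1]$, and it depends only on $L$. The matrix $X$ enters only through the projections $\Pi_\alpha$.

Let $\mathcal G$ be the $V\times V$ block matrix whose block row $0$ is $\sum_\beta C_{0\beta}y_\beta$ and whose block row $\alpha\ge1$ is $y_\alpha-\sum_{\beta<\alpha}C_{\alpha\beta}y_\beta$. It is independent of $X$. Obtain $B$ by keeping block row and column $0$, and only the indices selected by $\Pi_\alpha$ in block row and column $\alpha\ge1$.

The part of $B$ with $\alpha,\beta\ge1$ is unit lower triangular, and its Schur complement is $X$. A vector added to one $y_\alpha$ is only permuted and projected on its way to any later $y_\beta$. So every block of the inverse of the triangular part has norm at most one. The block inverse formula now gives both assertions about $B^{-1}$.

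Finally, give row $i$ of block row $\alpha$ the index $2mV\alpha+i$. Give column $j$ of block column $\beta$ the index $-2m\beta+j$. The difference of these indices is $2m(V\alpha+\beta)+(i-j)$. It lies in $(-m,2mV^2)$, and it determines $\alpha$, $\beta$ and $i-j$ because $|i-j|<m$. Since the blocks of $\mathcal G$ are Toeplitz, its entries are a function $\gamma_L$ of this difference. We set $\gamma_L=0$ at unused arguments.
\end{proof}

\begin{theorem}\label{hard}
For every $k\ge1$ there is a real $1$-periodic function $a\in C^k(\mathbb R)$, with $\|a^{(i)}\|_\infty\le1$ for $0\le i\le k$, that has the following property. For every $c\ge1$ there is $c'=\OO(c+k)$ such that the statements below hold for all large $m$.

Let $X$ be a $3$-sparse matrix of order $m$ with $\|X^{-1}\|\le m^c$, and let $g$ be a vector. In $m\log^{\OO(1)}m$ operations one can construct a system of type \eqref{block},
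\begin{equation}\label{hardsys}
\A u=f,\qquad \A=\begin{pmatrix}D&C_1\\C_2&D\end{pmatrix},\qquad D=\diag\big(a(j/M)\big)_{0\le j<M},
\end{equation}
with circulants $C_1,C_2$, with $M\le m\log^{\OO(1)}m$, and with $\|\A\|,\|\A^{-1}\|\le m^{c'}$. From any solution of \eqref{hardsys} with relative error at most $m^{-c'}$, one FFT recovers $X^{-1}g$ with relative error at most $m^{-c}$.
\end{theorem}
\begin{proof}
\emph{The coefficient.} For $L=3,6,9,\dots$, let $q_L$ be $2^L$ times the least power of two that is at least $4V^2$. Then $8q_L$ divides $q_{L+3}$, and $0<2^L+s<q_L$ on the domain of $\gamma_L$. Put
\[
a_L(x)=2\,\mathrm{Re}\Big[(1-e^{2\pi\ii q_Lx})\sum_s\gamma_L(s)e^{2\pi\ii(q_L+2^L+s)x}\Big],\qquad a=\sum_Lw_La_L,
\]
with $w_L=(6\pi)^{-k}q_L^{-k-2}$. The frequencies of $a_L$ have moduli between $q_L$ and $3q_L$, and $\|a_L^{(i)}\|_\infty\le4q_L(6\pi q_L)^i$. So the series converges in $C^k$, and each derivative of order at most $k$ is bounded by $\sum_L4/q_L\le1$.

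\emph{The submatrix.} Pad $X$ with an identity block so that $m=2^L$ with $3\mid L$. Round its entries to multiples of $2^{-L^2}$, obtaining $X'$. For large $m$, we have $\|X'^{-1}\|\le2m^c$, and $X'^{-1}g$ approximates $X^{-1}g$ with relative error at most $m^{-c}/3$. Let $B$, $R$ and $R'$ be given by Lemma~\ref{univ} for $X'$.

Take $M=8q_L$, and let $\Phi$ now be the Fourier matrix of order $M$. For $L'>L$, the function $a_{L'}$ vanishes at all points $j/M$, because $M$ divides $q_{L'}$. The remaining terms of $a$ have degree less than $M/2$, so there is no aliasing. Those with $L'<L$ have degree less than $q_L$. Hence $\widehat D_{pp'}=w_L\gamma_L(s)$ whenever $p-p'\equiv q_L+m+s$ modulo $M$.

Translate $R$ by $q_L+m$ and reduce $R$ and $R'$ modulo $M$. Each set has diameter less than $q_L$, so its elements remain distinct. We obtain
\[
\widehat D[R,R']=w_LB,\qquad \widehat D[R',R]=w_LB^*,\qquad \|(w_LB)^{-1}\|\le\beta:=m^{c+k+3},
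\]
where the last bound holds for large $m$.

\emph{The kernels.} Put $\lambda=36\beta^2m^c$. Let $\Phi C_1\Phi^*$ be diagonal, equal to $0$ on $R$ and to $\lambda$ elsewhere. Define $C_2$ in the same way with $R'$. In the frequency variable, list first the rows $R$ of the first block row and the rows $R'$ of the second. List first the columns $R'$ of the first block column and the columns $R$ of the second. With a suitable order of the remaining columns, $\A$ becomes
\[
\begin{pmatrix}B_0&Y_{12}\\Y_{21}&\lambda I+Y_{22}\end{pmatrix},\qquad B_0=w_L(B\oplus B^*),\qquad\|Y_{ij}\|\le\|D\|\le1 .
\]
The Schur complement $B_1=B_0-Y_{12}(\lambda I+Y_{22})^{-1}Y_{21}$ satisfies $\|B_1-B_0\|\le2/\lambda$. Therefore
\[
\|B_1^{-1}-B_0^{-1}\|\le\frac{4\beta^2}{\lambda}=\frac{m^{-c}}9,\qquad\|\A^{-1}\|\le4\beta,\qquad\|\A\|\le\lambda+1 .
\]

Let the transform of $f$ be $w_Lg$ in the rows of $B$ that come from block row $0$ of $\mathcal G$, and zero elsewhere. Then $\|f\|\le\|g\|$. In the transformed exact solution, the block $y_0$ differs from $X'^{-1}g$ by at most $m^{-c}\|g\|/9$. Choose $c'=\OO(c+k)$ with $m^{c'}\ge\lambda+1$. A relative error $m^{-c'}$ in the solution adds at most $4\beta m^{-c'}\|g\|\le m^{-c}\|g\|/9$. Since $\|g\|\le3\|X^{-1}g\|$, these two errors and the rounding error sum to at most $m^{-c}\|X^{-1}g\|$.
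\end{proof}

The matrix $D$ in \eqref{hardsys} lies in $\C(2,k,k)$, and the function $a$ does not depend on $X$ or $m$. Suppose that for this one function all polynomially conditioned systems \eqref{hardsys} could be solved to any polynomial accuracy in $N^{\alpha+o(1)}$ operations, where $N=2M$ and $\alpha\ge1$. Then the same exponent $\alpha$ would hold for all polynomially conditioned $3$-sparse systems. For every fixed $C^\infty$ function, Theorem~\ref{main} gives $\alpha=1$.

\section{Conclusions}
We considered block-structured Toeplitz-plus-diagonal and Toeplitz-like-plus-Cross systems with no assumption on the kernels, on symmetry or on definiteness. At polynomial conditioning and accuracy, piecewise analytic coefficients allow an $\OO(N\log^2N)$ setup and $\OO(N\log N)$ solves. Piecewise smooth coefficients allow almost linear cost. No finite order of smoothness does, unless $3$-sparse systems can be solved in almost linear time. The accuracy of the coarsening is checked by the computable test \eqref{test}.

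This answers the design question of \cite{CCS} for the class \eqref{class} by a multilevel method of reduction type. It does not settle the convergence of the Jacobi-smoothed cycle used there. The results concern one-level Toeplitz factors, and the operation counts are for exact arithmetic. We have not carried out a rounding error analysis beyond Remark~\ref{cond}, and we report no numerical experiments. An implementation, probably with orthogonal elimination in place of the normal equations, and the treatment of horizons that vary in space remain to be done.

\end{document}
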